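# Sampling Theorem with Exact Best Approximation in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many linear samples are needed to reconstruct the *exact* best approximation to every signal when the norm is not a Hilbert norm. Let $B$ be an infinite-dimensional real or complex Banach space, and let $d\le\infty$ be the codimension of its largest Hilbert $\ell_2$-summand. The worst $m$-dimensional subspace requires exactly $m+d$ nonadaptive samples, even with arbitrary nonlinear reconstruction. Hence finitely many samples suffice for every such subspace if and only if $B$ is the $\ell_2$-sum of a Hilbert space and a finite-dimensional space. For finite $d$ and a generic subspace, an estimator that is unbiased for all zero-mean noise with a given covariance, up to scale, requires $d$ noiseless combinations of the samples. We give the unbiased estimator that is optimal under Gaussian noise. Finally, we show that in reflexive spaces the best approximation can always be approached within every factor $1+\delta$ exactly when Kalton's property (M) holds, and that adaptive sampling can replace infinitely many samples by $m+3$.

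*Keywords and phrases*: Finite number of sampled values, Best approximation, Nonlinear reconstruction, Characterization of Hilbert spaces, Singular noise covariance

## 1 Introduction

Finitely many samples cannot determine a signal in an infinite-dimensional space, so sampling theory often aims at an approximation instead [1]. Ogawa and Hirabayashi [2] asked for the best approximation to each *individual* signal. They showed that, in a Hilbert space, the best approximation to every $f$ in a subspace $S$ can be obtained from the samples $Af$ if and only if

$$S\subseteq\mathcal R(A^*). \tag{1}$$

Thus $m$ samples suffice for a subspace of dimension $m$, with no prior knowledge of $f$.

How much of this survives in another norm? The best approximation is then nonlinear in general. However, we may reconstruct nonlinearly and take more than $m$ samples. The question is whether finitely many extra samples can make up for the missing inner product. Related work falls into two groups.

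The first group keeps exactness and requires linearity. The classical theorems of Blaschke, Kakutani, James, and Rudin and Smith show that linear best approximation in all subspaces of a fixed dimension $m\le\dim B-2$ characterizes Hilbert spaces [3, 4, 5, 6]. Individual subspaces are treated in [7, 8]. In our terms, these results concern the case of exactly $m$ samples.

The second group allows more samples and gives up exactness. DeVore, Petrova and Wojtaszczyk [9] reconstruct within a constant factor of the best error in general Banach spaces. Closest to our question, Wu [10] studies the least codimension of a subspace $M$ on which $\|v\|\le(1+\delta)\|v+te\|$ for all scalars $t$, where $e$ is given. Bounds uniform in $e$, for every $\delta>0$, force superreflexivity. They force a Hilbert norm if the norm is asymptotically transitive. This condition tests a reconstruction only on signals whose samples vanish, and it is weaker than ours. For $p\ne2$, the space $\ell_2\oplus_p\ell_2$ satisfies it with $\delta=0$ and codimension two, but is excluded by Theorem 1 below.

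This article settles the exact problem for every infinite-dimensional Banach space and any number of nonadaptive samples. We assume no smoothness, strict convexity or transitivity, and no common bound on the number of samples for different subspaces.

Section 2 sets up the problem, and Section 3 determines the number of samples. Section 4 extends the noise suppression of [2] to this setting. Section 5 shows what changes when exactness or nonadaptivity is dropped. The auxiliary proofs are collected in Section 6.

## 2 Formulation of the Sampling Problem

Let $B$ be a Banach space over $\mathbb K=\mathbb R$ or $\mathbb C$. A *sampling operator* is a bounded linear operator $A:B\to\mathbb K^N$. We write $\mathcal R$ and $\mathcal N$ for range and null space. The space $\mathbb K^k$ has the Euclidean norm $|\cdot|$ and the standard basis $(e_j)$, and we regard it as a subspace of $\mathbb K^{k+1}$. Throughout, $m\ge1$ and $S$ is an $m$-dimensional subspace.

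**Definition 1.** *The best approximation in $S$ is 'obtainable' from $A$ if some map $X:\mathbb K^N\to S$ satisfies*

$$\|f-X(Af)\|=\operatorname{dist}(f,S)\quad\text{for all } f\in B. \tag{2}$$

*The least $N$ for which such $A$ and $X$ exist is denoted by $\nu_B(S)$ or $\nu(S)$. If there is none, $\nu(S)=\infty$.*

No regularity of $X$ is required. Call a closed subspace $M$ *negligible* for $S$ if the elements of each coset $f+M$ have a common best approximation in $S$. Then Eq. (2) is solvable if and only if $\mathcal N(A)$ is negligible, and $\nu(S)$ is the least codimension of a negligible subspace. Since $M\cap S=\{0\}$, we have $\nu(S)\ge m$. Intersecting $M$ with a closed subspace $F\supseteq S$ gives

$$\nu_F(S)\le\nu_B(S). \tag{3}$$

Suppose that every $f$ has a unique best approximation $P_Sf$. Then $P_S$ is continuous and homogeneous, and the largest negligible subspace is

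$$M_S=\{v: P_S(f+cv)=P_Sf\ \text{ for all } f\in B,\ c\in\mathbb K\}. \tag{4}$$

The notation $E\oplus_2H$ means a direct sum with $\|e+h\|^2=\|e\|^2+\|h\|^2$.

**Definition 2.** *Let $H(B)$ be the set of $v\in B$ for which $x\mapsto\|x+v\|^2-\|x\|^2$ is real-affine. Let $d(B)$ be the codimension of $H(B)$, which is an integer or $\infty$.*

**Lemma 1.** *The set $H=H(B)$ is a Hilbert space, and $B=E\oplus_2H$ for a closed subspace $E$ with $H(E)=\{0\}$. Every Hilbert $\ell_2$-summand of $B$ lies in $H$. Moreover, $d(B)\ne1$, and*

$$d(B)=\sup\{d(F):F\subseteq B,\ \dim F<\infty\}. \tag{5}$$

The decomposition is known; see [11] for real spaces. Section 6.1 gives a short proof for both fields. We write $P_H$ for the projection onto $H$ along $E$.

## 3 Number of Samples for the Best Approximation

**Theorem 1.** (Exact number of samples) *Let $B$ be an infinite-dimensional Banach space and $d=d(B)$. For every $m\ge1$,*

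$$\max_{\dim S=m}\nu(S)=m+d. \tag{6}$$

*The maximum is attained also when $d=\infty$. If $d<\infty$, it is attained by the span of every $m$-tuple in an open dense subset of $B^m$.*

The proof has four steps. (i) We count the samples in a finite-dimensional space to which a Euclidean summand is attached. (ii) We show that bounds on the number of samples pass to limits. (iii) We show that a convex function sharing its minimizers with the norm is radial. (iv) We deduce that, if finitely many samples always suffice, a Euclidean summand can be attached to $B$ in the limit.

**Lemma 2.** *Let $F$ be a finite-dimensional normed space. There is a finite, possibly empty, union $\Sigma_F$ of real hyperplanes of $F$ with the following property. If $T:\mathbb K^m\to F$ is linear and $\mathcal R(T)\not\subseteq\Sigma_F$, then the subspace $S=\{(Tt,t):t\in\mathbb K^m\}$ of $F\oplus_2\mathbb K^m$ satisfies $\nu(S)\ge m+d(F)$.*

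From now on, limits over an index $\alpha$ are taken along an ultrafilter, and "eventually" means on a member of it. For an injective linear map $T:\mathbb K^m\to B$, put

$$\nu^*(T)=\sup\{\nu_F(\mathcal R(T)):\mathcal R(T)\subseteq F\subseteq B,\ \dim F<\infty\}.$$

By Eq. (3), $\nu^*(T)\le\nu_B(\mathcal R(T))$.

**Lemma 3.** *(a) Let $Z$ be a finite-dimensional normed space, and let $T:\mathbb K^m\to Z$ be linear and injective. Let $L_\alpha:Z\to B$ be linear maps with $\lim\|L_\alpha z\|=\|z\|$ for all $z$. If $\nu^*(L_\alpha T)\le N$ eventually, then $\nu_Z(\mathcal R(T))\le N$.*

*(b) Suppose that $\nu(S)<\infty$ for all $m$-dimensional $S\subset B$. For every closed infinite-dimensional subspace $B_0\subseteq B$, the function $\nu^*$ is bounded on some nonempty open set of injective operators from $\mathbb K^m$ to $B_0$.*

Part (a) is a compactness argument of the same kind as [10, Lemma 2.5].

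**Lemma 4.** *Let $\dim B>m$, and let $\tau:B\to\mathbb R$ be continuous and convex. Suppose that $\tau$ and the norm have a common minimizer on every $m$-dimensional affine subspace. Then $\tau(x)$ is a nondecreasing function of $\|x\|$.*

Related results on radial regularizers appear in the theory of representer theorems [12, 13].

**Lemma 5.** *Let $B$ be separable and infinite-dimensional. Suppose that $\nu(S)<\infty$ for all $m$-dimensional $S\subset B$. Then there are linear maps $U_\alpha:\mathbb K^m\to B$ with $\|U_\alpha\|\le2$ such that*

$$\lim\|x+U_\alpha y\|^2=\|x\|^2+|y|^2\quad(x\in B,\ y\in\mathbb K^m). \tag{7}$$

Lemmas 2–5 are proved in Sections 6.2–6.5.

**Proof of Theorem 1**

First let $d<\infty$. Write $f=e+h$ and $s=s_E+s_H$ according to Lemma 1. Then

$$\|f-s\|^2-\|h\|^2=\|e-s_E\|^2+\|s_H\|^2-2\operatorname{Re}\langle h,s_H\rangle. \tag{8}$$

Let $s_1,\dots,s_m$ be a basis of $S$. As a function of $s\in S$, the right-hand side is determined by the $d$ coordinates of $e$ and the $m$ numbers $\langle h,P_Hs_j\rangle$. Minimizing it gives a best approximation. Hence $\nu(S)\le m+d$.

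Call $S$ *generic* if it has a basis such that $P_Hs_1,\dots,P_Hs_m$ are independent and $s_1-P_Hs_1\notin\Sigma_E$. These conditions define an open dense subset of $B^m$. A generic $S$ is a graph over $P_HS$ in $E\oplus_2P_HS$. Since $d(E)=d$, Lemma 2 and Eq. (3) give $\nu(S)\ge m+d$.

Now let $d=\infty$, and suppose that every $m$-dimensional $S$ has $\nu(S)<\infty$. By Eqs. (3) and (5), we may assume that $B$ is separable. Lemma 3(b) gives an open set $\mathcal O$ of injective operators $\mathbb K^m\to B$ on which $\nu^*\le N$ for some $N$.

Choose $T\in\mathcal O$ and a finite-dimensional $F\supseteq\mathcal R(T)$ with $d(F)>N$. After a small perturbation within $F$, we may assume that $Te_1\notin\Sigma_F$. For small $\beta>0$, all the operators $T+\beta U_\alpha$ belong to $\mathcal O$. By Eq. (7), Lemma 3(a) applies to $Z=F\oplus_2\mathbb K^m$ and $L_\alpha(x,y)=x+U_\alpha y$. It shows that $\{(Tt,\beta t):t\in\mathbb K^m\}$ needs at most $N$ samples in $Z$. This contradicts Lemma 2. □

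Since $d\neq1$, we obtain the following.

**Corollary 1.** *Let $B$ be an infinite-dimensional Banach space, and fix $m$. Every $m$-dimensional subspace needs only finitely many samples if and only if $B$ is the $\ell_2$-sum of a Hilbert space and a finite-dimensional space. If $m+1$ samples always suffice, then $B$ is a Hilbert space.*

In particular, a Banach space that is not isomorphic to a Hilbert space contains a line whose best approximation is obtainable from no sampling operator. Examples are $\ell_p$ and $L^p[0,1]$ for $p\ne2$, and $C[0,1]$.

The next corollary is the counterpart of Eq. (1). It also shows that the compatibility of best approximation and interpolation found in [2, Section 5] is special to $d=0$.

**Corollary 2.** *Let $\dim B=\infty$ and $d<\infty$, and let $S$ be generic. Then best approximations in $S$ are unique, and they are obtainable from $A$ if and only if*

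$$\mathcal N(A)\subseteq H\cap(P_HS)^\perp. \tag{9}$$

*If $d>0$, no such $A$ has the interpolation property $AP_Sf=Af$ for all $f$.*

*Proof.* The function in Eq. (8) is strictly convex on $S$, which gives uniqueness. The subspace on the right of Eq. (9) is negligible and has codimension $m+d=\nu(S)$. Hence it equals $M_S$. The interpolation property would force $\operatorname{rank}A\le m$. □

**Remark** Completeness is necessary. In the space of finitely supported sequences with the $\ell_p$ norm, every $S$ needs only finitely many samples. Infinite dimension is also used, and we do not determine the maximum in Eq. (6) for general finite-dimensional spaces.

## 4 Sampling Theorem with Noisy Samples

Assume in this section that best approximations in $S$ are unique. We observe

$$y=Af+\varepsilon.$$

As in [2], we know only that $\varepsilon$ has mean zero and covariance $\sigma^2Q_1$, where $Q_1\ge0$ is given and $\sigma>0$ is unknown. A Borel map $X:\mathbb K^N\to S$ is called *unbiased* if $\mathbb EX(y)=P_Sf$ for every $f$ and every such noise.

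By [2, Lemma 4], $\mathcal R(A)+\mathcal R(Q_1)$ is the direct sum of $\mathcal R(A)$ and $Q_1\mathcal R(A)^\perp$. Let $\Pi$ be a projection of $\mathbb K^N$ onto $\mathcal R(A)$ that annihilates the second summand. Choose a linear map $X_0:\mathbb K^N\to B$ with $AX_0=\Pi$. This plays the role of the optimal reconstruction operator of [2].

**Theorem 2.** (Unbiased best approximation) *An unbiased estimator exists if and only if*

$$\mathcal N(A)\subseteq M_S\quad\text{and}\quad A^{-1}(\mathcal R(Q_1))\subseteq S+M_S. \tag{10}$$

*In that case*

$$\hat f=P_SX_0y \tag{11}$$

*is unbiased. For Gaussian noise, circularly symmetric if $\mathbb K=\mathbb C$, it minimizes $\mathbb E\|\hat f-P_Sf\|^2$ among unbiased estimators for every $f$ and $\sigma$.*

*Proof.* Let $X$ be unbiased. The first inclusion is immediate. For the second we use the fact, going back to Koopmann [14], that unbiasedness under two moment constraints forces a quadratic form of the estimator.

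Let $w=Av\in\mathcal R(Q_1)$. Choose $\sigma$ so that $\sigma^2Q_1-ww^*\ge0$, and let $\varepsilon'$ be a centered, finitely valued random vector with this covariance. Fix $f$, and put $\psi(r)=\mathbb EX(Af+rw+\varepsilon')$ for real $r$. For every finitely valued real $\zeta$ with mean zero and variance one,

$$\mathbb E\psi(r+\zeta)=P_S(f+rv). \tag{12}$$

Take such a $\zeta$ that charges four prescribed points. Adding a small multiple of the third divided difference at these points to its law preserves the mass, mean and variance. Hence all third divided differences of $\psi$ vanish, and $\psi$ is a polynomial of degree at most two.

By Eq. (12), the same is true of $P_S(f+rv)$. Since $\|P_Sg\|\le2\|g\|$, this polynomial is affine. Its slope is $\lim_{r\to\infty}P_S(f/r+v)=P_Sv$. Thus $P_S(f+v-P_Sv)=P_Sf$ for all $f$, and homogeneity gives $v-P_Sv\in M_S$.

Conversely, assume Eq. (10). Almost surely $\varepsilon\in\mathcal R(Q_1)$ and $(I-\Pi)\varepsilon\in Q_1\mathcal R(A)^\perp$. Hence $AX_0\varepsilon\in\mathcal R(Q_1)$, and $X_0\varepsilon\in S+M_S$. Also $X_0Af-f\in\mathcal N(A)$. Therefore

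$$\hat f=P_Sf+\Lambda X_0\varepsilon,$$

where $\Lambda$ is the linear projection of $S+M_S$ onto $S$ along $M_S$. This proves unbiasedness.

Optimality follows from the Lehmann–Scheffé argument [15]. Since $\Pi Q_1(I-\Pi)^*=0$, the Gaussian vectors $\Pi\varepsilon$ and $(I-\Pi)\varepsilon$ are independent. For fixed $\sigma$, conditioning an unbiased estimator on $\Pi y$ thus gives an estimator with the same mean and, by Jensen's inequality, no larger error. The estimator $\hat f$ is also a function of $\Pi y$. The vector $\Pi\varepsilon$ is nondegenerate on a subspace of $\mathcal R(A)$, and all shifts of the mean along that subspace occur. By completeness of the Gaussian shift family, the two estimators agree almost surely. □

**Corollary 3.** *Let $\dim B=\infty$ and $d<\infty$, and let $S$ be generic. An unbiased estimator can exist only if $\dim\mathcal N(Q_1)\ge d$. One exists for a suitable choice of $d$ noiseless and $m$ noisy samples.*

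*Proof.* The codimension of $S+M_S$ is $d$, and that of $A^{-1}(\mathcal R(Q_1))$ is at most $\dim\mathcal N(Q_1)$. For the converse, take $d$ noiseless samples with joint null space $S+M_S$, and add $m$ noisy samples that reduce it to $M_S$. □

Thus the singular covariance matrices allowed in [2] become indispensable for generic subspaces as soon as $d>0$.

## 5 Near-Best Approximation and Adaptive Sampling

We first relax exactness. A Banach space has *property (M)* if, for every bounded weakly null net $(z_\alpha)$ and along every ultrafilter containing its tails, $\lim\|x+z_\alpha\|$ depends only on $\|x\|$. This is the net form of the property introduced by Kalton [16] in the study of compact operators. For $1<p<\infty$ and $p\ne2$, it holds in $\ell_p$ and fails in $L^p[0,1]$.

**Theorem 3.** (Near-best approximation) *Let $B$ be reflexive and infinite-dimensional, and fix $m$. Then $B$ has property (M) if and only if, for every $m$-dimensional $S$ and every $\delta>0$, there are a sampling operator $A$ and a map $X$ into $S$ with*

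$$\|f-X(Af)\|\le(1+\delta)\operatorname{dist}(f,S)\quad\text{for all }f\in B. \tag{13}$$

*Proof.* Assume Eq. (13), and let $\tau(x)=\lim\|x+z_\alpha\|$ for a bounded weakly null net. Since $Az_\alpha\to0$, the distance from $z_\alpha$ to $\mathcal N(A)$ tends to zero. Hence $x-X(Ax)$ minimizes both the norm and $\tau$ on $x+S$ up to the factor $1+\delta$. A cluster point as $\delta\to0$ is a common minimizer. Lemma 4 gives property (M).

Conversely, assume property (M). If a bounded net $(g_\alpha)$ converges weakly to $x$, and $s$ is a best approximation to $x$, then

$$\lim\|g_\alpha-s\|=\lim\operatorname{dist}(g_\alpha,S). \tag{14}$$

Indeed, best approximations to $g_\alpha$ converge to some $s'\in S$. The function $\tau$ of the net $g_\alpha-x$ is convex and radial, so $\tau(x-s)\le\tau(x-s')$.

Suppose that Eq. (13) cannot be achieved for some $S$ and $\delta$. The sets

$$C(f)=\{s\in S:\|f-s\|\le(1+\delta)\operatorname{dist}(f,S)\}$$

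are compact and convex. By Helly's theorem, every closed finite-codimensional subspace $M$ has a coset containing $f_0,\dots,f_{2m}$ with $\bigcap_iC(f_i)=\emptyset$. After reordering, translating by an element of $S$, and scaling, we may assume that

$$\operatorname{dist}(f_i,S)\ge\operatorname{dist}(f_0,S)=\|f_0\|\in\{0,1\}.$$

Let $M$ decrease along an ultrafilter containing the tails. Let $x$ be the weak limit of $f_0$, and let $s$ be a best approximation to $x$. Fix $i$.

If $\|f_0\|=1$ eventually and $\lim\|f_i\|<\infty$, then $f_i\to x$ weakly. Eq. (14) gives $s\in C(f_i)$ eventually.

Otherwise, either $f_0=0=s$ eventually, or $\|f_i\|\to\infty$. The case $f_i=0=s$ is trivial. In the remaining cases $f_i/\|f_i\|$ is weakly null and $s/\|f_i\|\to0$. Eq. (14) gives $\operatorname{dist}(f_i,S)/\|f_i\|\to1$, so again $s\in C(f_i)$ eventually.

This contradicts $\bigcap_iC(f_i)=\emptyset$. □

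Next we allow each sampling functional to depend on the values already observed.

**Theorem 4.** (Adaptive sampling) *There is an equivalent norm on $\ell_2$ such that, for every $m$, the best approximation in every $m$-dimensional subspace can be obtained from $m+3$ adaptive samples, although some $m$-dimensional subspace has $\nu(S)=\infty$.*

*Proof.* Write $x=(u,y)\in\mathbb K^2\oplus_2\ell_2$, and denote the Hilbert norm by $|x|$. Choose disjoint nonempty open sets $\Gamma_0,\Gamma_1,\dots$ in $\mathbb K^2\setminus\{0\}$, each invariant under nonzero scalars. For $j\ge1$, choose a nonzero real function $w_j$ on $\mathbb K^3$, smooth off the origin, with $w_j(cz)=|c|^2w_j(z)$. We require that its support, with the origin removed, lie in $\Gamma_j\times\mathbb K$. We view $w_j$ as a function of $(u,y_j)$.

By compactness, there are $C_j,\delta_j>0$ such that every nonzero $(u,y_j)$ in the support satisfies $|y_j|\le C_j|u|$, and $|u'-u|\le\delta_j|u|$ implies $u'\in\Gamma_j$. Scale $w_j$ so that its gradient is $2^{-j}$-Lipschitz and $|\nabla w_j|\le\delta_j|u|$. Put

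$$\|x\|^2=|x|^2+W(x),\qquad W(x)=\sum_{j\ge1}w_j(u,y_j).$$

The gradient of $W$ is 1-Lipschitz. Hence this is the square of an equivalent, smooth, strictly convex norm. Each $|x|^2+w_j(x)$ is strictly convex as well.

Take $m$ samples to find the orthogonal projection $s_0$ of $f$ onto $S$, and two more to find the first component $u_0$ of $f-s_0$. Let $s$ be the best approximation to $f$, and let $u$ be the first component of $f-s$. The first-order condition says that $2(s-s_0)$ is the orthogonal projection of $\nabla W(f-s)$ onto $S$.

At most one $\nabla w_j(f-s)$ is nonzero. For such a $j$ we have $|u_0-u|\le\delta_j|u|$, so $u_0\in\Gamma_j$. Consequently, if $u_0$ lies in no $\Gamma_j$ with $j\geq1$, then $s=s_0$. If $u_0\in\Gamma_j$, then $s$ is the unique minimizer of $|s'-s_0|^2+w_j(f-s')$ over $s'\in S$. One further sample, the coordinate $y_j$ of $f$, determines this function.

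Finally, suppose that $v=(0,y)\in H(B)$. The affine function $W(x+v)-W(x)$ vanishes on the open set $\{u\in\Gamma_0\}$, and hence everywhere. If $y_j\ne0$, choose $x$ with $w_j(x)\ne0$. Then $W(x)=W(x+nv)=0$ for large integers $n$, a contradiction. Thus $H(B)\cap(\{0\}\times\ell_2)=\{0\}$ and $d=\infty$. Theorem 1 completes the proof. □

## 6 Proofs of auxiliary results

### 6.1 Proof of Lemma 1

For $v\in H$, write

$$\|x+v\|^2=\|x\|^2+2\lambda_v(x)+\|v\|^2,$$

where $\lambda_v$ is real-linear. The triangle inequality gives $|\lambda_v(x)|\le\|v\|\|x\|$. The set $H$ is a closed subspace, with $\lambda_{v+w}=\lambda_v+\lambda_w$ and $\lambda_{cv}(x)=\lambda_v(\bar cx)$. The parallelogram law holds in $H$, so $H$ is a Hilbert space.

By the Riesz theorem, $\lambda_v(x)=\operatorname{Re}\langle P_Hx,v\rangle$ for a unique $P_Hx\in H$. The map $P_H$ is a bounded $\mathbb K$-linear projection onto $H$, and $E=\mathcal N(P_H)$ gives the decomposition.

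Directly from Definition 2, $H(E)$ and every Hilbert $\ell_2$-summand lie in $H$. In particular $H(E)=\{0\}$, so $\dim E\ne1$.

For a closed subspace $F$ we have $H(F)\supseteq H(B)\cap F$, whence $d(F)\le d(B)$. Conversely, let $V$ be finite-dimensional with $V\cap H(B)=\{0\}$. As the finite-dimensional space $F\supseteq V$ increases, the subspaces $V\cap H(F)$ decrease, and their intersection is $\{0\}$. One of them is therefore $\{0\}$, and then $d(F)\ge\dim V$. This proves Eq. (5). □

### 6.2 Proof of Lemma 2

Regard $F$ as a real space, and put $\phi(x)=\|x\|^2/2$. For $v\in F$, the derivative $\partial_v\phi$ exists almost everywhere and satisfies $|\partial_v\phi(x)|\le\|v\|\|x\|$. It is thus a tempered distribution.

For each nonzero real functional $\omega$, let $V_\omega$ be the real subspace of those $v$ for which $\omega$ lies outside the support of the Fourier transform of $\partial_v\phi$. Since $F$ is finite-dimensional, there are $\omega_1,\dots,\omega_l$ with

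$$\bigcap_{\omega\ne0}V_\omega=\bigcap_{j=1}^lV_{\omega_j}. \tag{15}$$

Let $\Sigma_F$ be the union of the null spaces of the $\omega_j$. If $F=\{0\}$, this union is empty.

Let $M$ be negligible for $S$, and let $(v,w)\in M$. Best approximations in $S$ are unique, because $\|x+Tt\|^2+|y+t|^2$ is strictly convex in $t$. If $\phi$ is differentiable at $x$, then $0$ is the best approximation to $(x,y)$ exactly when

$$\partial_{Tt}\phi(x)+\operatorname{Re}\langle y,t\rangle=0\quad\text{for all }t.$$

One value of $y$ satisfies this condition. For that value, $0$ is also the best approximation to $(x+rv,y+rw)$ for every real $r$. Hence, for every $r$ and almost every $x$,

$$\partial_{Tt}\phi(x+rv)-\partial_{Tt}\phi(x)=-r\operatorname{Re}\langle w,t\rangle\quad\text{for all }t. \tag{16}$$

Choose $a=Tt\notin\Sigma_F$. By Eq. (16), the distribution $\partial_a\partial_v\phi$ is constant. The Fourier transform of $\partial_v\phi$ is therefore supported in $\{\omega:\omega(a)=0\}$, which contains no $\omega_j$. By Eq. (15), it is supported at the origin.

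Thus $\partial_v\phi$ is a polynomial, and its growth bound makes it linear. Integrating along $v$ shows that $\phi(x+v)-\phi(x)$ is affine, so $v\in H(F)$. If $v=0$, then Eq. (16) gives $w=0$. Therefore $\dim M\le\dim H(F)$, and the codimension of $M$ is at least $m+d(F)$. □

### 6.3 Proof of Lemma 3

(a) The seminorms $\|z\|_\alpha=\|L_\alpha z\|$ converge to the norm of $Z$ uniformly on bounded sets. Eventually they are norms for which $S=\mathcal R(T)$ has a negligible subspace $M_\alpha$ of codimension at most $N$. Let $M$ be the limit of $M_\alpha$ in the Grassmannian.

Given $x\in Z$, let $s_\alpha$ be a common best approximation on $x+M_\alpha$. These vectors are eventually bounded, so they have a limit $s$. Every $v\in M$ is a limit of vectors $v_\alpha\in M_\alpha$. For $s'\in S$ we may pass to the limit in

$$\|x+v_\alpha-s_\alpha\|_\alpha\le\|x+v_\alpha-s'\|_\alpha.$$

Hence $M$ is negligible.

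(b) Let $T_n\to T$ be injective operators with $\nu^*(T_n)\le N$. For a finite-dimensional $F\supseteq\mathcal R(T)$, choose a linear map $\pi:F\to\mathbb K^m$ with $\pi T=I$. Part (a), applied to $L_nx=x+(T_n-T)\pi x$, gives $\nu_F(\mathcal R(T))\le N$. Thus the sets $\{\nu^*\le N\}$ are relatively closed in the open set of injective operators into $B_0$. They cover this set, and Baire's theorem applies. □

### 6.4 Proof of Lemma 4

It suffices to work in a finite-dimensional subspace $F$ with $\dim F>m$. At almost every $x$, both the norm and $\tau$ are differentiable. Write their derivatives as $\operatorname{Re}\xi_x$ and $\operatorname{Re}\eta_x$, where $\xi_x,\eta_x$ are $\mathbb K$-linear.

Suppose that $\xi_x$ and $\eta_x$ are independent. Choose an $m$-dimensional $S\subseteq\mathcal N(\xi_x+\eta_x)$ on which $\xi_x\ne0$, and let $x+s$ be a common minimizer on $x+S$. The point $x$ does not minimize the norm there. Convexity gives

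$$\operatorname{Re}\xi_x(s)\le\|x+s\|-\|x\|<0,\qquad\operatorname{Re}\eta_x(s)\le\tau(x+s)-\tau(x)\le0.$$

This contradicts $(\xi_x+\eta_x)(s)=0$. Hence the derivative of $\tau$ vanishes on $\mathcal N(\xi_x)$ for almost every $x$.

We use the following observation. A locally Lipschitz function whose derivative vanishes on $\mathcal N(\operatorname{Re}\xi_x)$ almost everywhere is constant on each sphere $\{\|x\|=r\}$. To see this, compose it with the locally bi-Lipschitz map $(r,u)\mapsto ru/\|u\|$, where $u$ ranges over a Euclidean sphere. The composition has zero derivative in $u$ almost everywhere, and that sphere is connected. This settles the real case.

In the complex case, put

$$\tau_k(x)=\frac1{2\pi}\int_0^{2\pi}e^{-ik\theta}\tau(e^{i\theta}x)\,d\theta\quad(k\in\mathbb Z).$$

The space $\mathcal N(\xi_x)$ does not change when $x$ is rotated. By Fubini's theorem and dominated convergence, the derivative of $\tau_k$ vanishes on it almost everywhere. The function $|\tau_k|^2$ is moreover rotation invariant, and $\mathcal N(\operatorname{Re}\xi_x)=\mathcal N(\xi_x)+\mathbb R\,ix$. Hence $|\tau_k|$ is constant on spheres.

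The spheres are simply connected, whereas $\tau_k(e^{i\theta}x)=e^{ik\theta}\tau_k(x)$. For $k\ne0$, a nonzero constant modulus would give a continuous logarithm of $\tau_k$ on the sphere, which is impossible. Thus $\tau=\tau_0$, and the observation applies to $\tau$.

Finally, an even convex function on a real line is nondecreasing on the positive half-line. □

### 6.5 Proof of Lemma 5

We use two classical theorems. By Mazur's theorem [17], the norm of a separable Banach space is Gâteaux differentiable at some unit vector.

The Dvoretzky–Milman theorem [18, 19] gives the following over either field. Given an infinite-dimensional Banach space $M$, finitely many Lipschitz functions $\psi$ on $M$, and $k\ge1$, there is a linear map $U:\mathbb K^k\to M$ such that, on the unit sphere, $\big|\|Uy\|-1\big|\le1/k$ and each $\psi(Uy)$ has oscillation at most $1/k$.

*Step 1: A limiting norm.* Let $\alpha=(D,M,k)$, where $D\subset B$ is finite and $M$ is a closed subspace of finite codimension. Choose $U_\alpha:\mathbb K^k\to M$ as above for the functions $\|x+\cdot\|$, $x\in D$. Take an ultrafilter along which $D$ and $k$ increase and $M$ decreases, and put

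$$\tau(x)=\lim\|x+U_\alpha e_1\|.$$

Every $m$-dimensional $S$ has a negligible subspace of finite codimension, and $U_\alpha e_1$ eventually lies in it. Hence $\tau$ and the norm have a common minimizer on each $x+S$. By Lemma 4, $\tau$ is radial; this is the same mechanism as in Kalton's property (M). Homogeneity and the oscillation bound now give a function $G$ with

$$\lim\|x+U_\alpha y\|=G(\|x\|,|y|)\quad(x\in B,\ y\in\mathbb K^k,\ k\ge1). \tag{17}$$

The function $G(|s|,|r|)$ is a seminorm on $\mathbb R^2$, invariant under sign changes, with $G(1,0)=G(0,1)=1$. Hence $G$ is nondecreasing in each variable and $G\ge\max$. Its partial derivatives $G_1,G_2$ lie in $[0,1]$ where they exist. We must show that $G(s,r)^2=s^2+r^2$.

*Step 2: Test functions.* Let the norm have Gâteaux derivative $\operatorname{Re}\xi$ at a unit vector $x_0$, and put $B_0=\mathcal N(\xi)$. Lemma 3(b) gives $N$, $\beta>0$ and $T_0:\mathbb K^m\to B_0$ such that every operator into $B_0$ within distance $4\beta$ of $T_0$ is injective and has $\nu^*\le N$.

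Let $F$ be the span of $x_0$ and $\mathcal R(T_0)$, and let $k=N+m+1$. Give $Z=F\times\mathbb K\times\mathbb K^k$ the norm

$$\|(x,\zeta,y)\|=G\big(G(\|x\|,|\zeta|),|y|\big).$$

By Eq. (17), this is the iterated limit of $\|x+\zeta U_\alpha e_1+U_{\alpha'}y\|$, first in $\alpha'$ and then in $\alpha$. An iterated limit is a limit along the product ultrafilter. The ranges of $U_\alpha$ and $U_{\alpha'}$ eventually lie in $B_0$. Lemma 3(a) therefore shows that, for $0\le\eta\le\beta$, the subspace

$$\{(T_0t,\eta t_1,\beta t):t\in\mathbb K^m\}$$

has a negligible subspace of codimension at most $N$ in $Z$.

By the choice of $k$, that subspace contains a vector $(0,0,w)$ with $|w|=1$ and $w\perp\mathbb K^m$. Fix $x\in F$, $\zeta\in\mathbb K$ and $u>0$. The points $(x,\zeta,-ue_1+\rho w)$, $\rho\ge0$, lie in one coset. Consequently the functions

$$\Phi_\rho(t)=G\Big(G(\|x+T_0t\|,|\zeta+\eta t_1|),\ \sqrt{|\beta t-ue_1|^2+\rho^2}\Big),\qquad\rho\ge0, \tag{18}$$

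have a common minimizer $t\in\mathbb K^m$.

*Step 3: $G$ is not the maximum.* Suppose that $G=\max$. Take $x=0$, $\zeta=\eta=0$ and $u=\beta$. Then

$$\Phi_\rho(t)=\max\Big\{\|T_0t\|,\ \sqrt{\beta^2|t-e_1|^2+\rho^2}\Big\}.$$

For $\rho\ge\|T_0e_1\|$, the unique minimizer is $e_1$. For $\rho=0$, the value decreases when $e_1$ is slightly shortened. This is a contradiction.

If one partial derivative of $G$ vanished at every point of differentiability, Euler's identity $G=sG_1+rG_2$ would give $G=\max$. Hence $G$ is differentiable at some point $(1,p)$, with $p>0$, where both partial derivatives are positive.

*Step 4: $G$ is Euclidean.* Put

$$q=G(1,p),\qquad r_0=pq,\qquad c=r_0\,\frac{G_1(1,p)}{G_2(1,p)}>0.$$

By homogeneity, $G$ has the same derivative at $(q,r_0)$ as at $(1,p)$. In Eq. (18), take $x=x_0$, $\zeta=p$ and $\eta>0$. Since $\xi T_0=0$, the convex function

$$g(t)=G(\|x_0+T_0t\|,|p+\eta t_1|)$$

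has value $q$ and derivative $\gamma\operatorname{Re}t_1$ at $t=0$, where $\gamma=\eta G_2(1,p)>0$. Set $u=c\gamma/\beta$, and take $\eta$ so small that $u<r_0$.

Let $r=\sqrt{u^2+\rho^2}$. If $G$ is differentiable at $(q,r)$, the derivative of $\Phi_\rho$ at $0$ is

$$\gamma\Big(G_1(q,r)-\frac cr\,G_2(q,r)\Big)\operatorname{Re}t_1. \tag{19}$$

It vanishes for $\rho_0=\sqrt{r_0^2-u^2}>0$. The supporting inequality for $G$ at $(q,r_0)$ gives

$$\Phi_{\rho_0}(t)\ge G_1(q,r_0)\,g(t)+G_2(q,r_0)\sqrt{|\beta t-ue_1|^2+\rho_0^2},$$

with equality at $t=0$. The right-hand side is strictly convex and has derivative zero at $0$. Hence $0$ is the unique minimizer of $\Phi_{\rho_0}$.

By Step 2, $0$ then minimizes every $\Phi_\rho$. Thus Eq. (19) vanishes for almost every $r>u$. The constant $c$ does not depend on $\eta$, and $u\to0$ as $\eta\to0$. Therefore

$$rG_1(q,r)=cG_2(q,r)\quad\text{for almost every }r>0.$$

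Euler's identity turns this into

$$\frac{\partial}{\partial r}\log G(q,r)=\frac{r}{cq+r^2}.$$

So $G(q,r)^2=C(cq+r^2)$ for a constant $C$. Letting $r\to\infty$ gives $C=1$, and setting $r=0$ gives $cq=q^2$. By homogeneity, $G(s,r)^2=s^2+r^2$. Restricting the maps $U_\alpha$ to $\mathbb K^m$ yields Eq. (7). □
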